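# Rate-optimal confidence intervals for high-dimensional mean regression with heavy-tailed, asymmetric and heteroskedastic errors of constant sign probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on one coefficient of a sparse linear mean regression whose error $\epsilon$ is heavy-tailed, asymmetric and conditionally heteroskedastic at once. The error has a known bound on its $p$th moment, $1\le p\le2$, and a bounded conditional density that is smooth and positive near zero. The probability $P(\epsilon\le0\mid X)$ is an unknown constant in a known interval $U$. For well-conditioned sub-exponential designs, and sparsity up to $n^{2/5}$ apart from logarithms, we give a polynomial-time interval whose coverage is asymptotically valid uniformly over this model.

Let $\gamma$ and $\kappa$ be the coefficient vector and the $L_2$ error of the best affine approximation to the scale function. Suppose that the scale is a sparse affine function plus an approximate multiple of a given working function, and that the error has location-scale form if $p<4/3$. Then the length for the $j$th coefficient is at most of order
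$$n^{-1/2}+|\gamma_j|\min\{|U|,\ n^{-(1-1/p)},\ (\kappa\sqrt n)^{-1}\}.$$
A matching lower bound holds at each such distribution with bounded Fisher information and slack in the moment bound. In particular, a scale bounded away from the affine functions permits root-$n$ inference on the slopes and the intercept with one error moment. For location-scale errors and $p\ge4/3$, the working function can be selected from a large library at no cost in rate. In a Gaussian-design model of multiplicative heteroskedasticity, the minimax length for a slope is of order $n^{-(3p-2)/(4p)}$.

*Keywords:* Confidence interval; Heteroskedasticity; Infinite variance; Minimax rate; Post-selection inference

## 1. Introduction

Debiasing gives root-$n$ confidence intervals for individual coefficients of a sparse linear model (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). The optimal length under Gaussian errors was found by Cai and Guo (2017). When the errors have heavy tails, one would like to replace least squares by a robust criterion. Debiased quantile regression is available for this purpose (Belloni et al., 2019; Giessing and Wang, 2023), but its target is a quantile of a prescribed level and not the mean.

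Two kinds of results are known for the mean. The first assumes only a conditional mean of zero and a moment bound (Fan et al., 2017; Sun et al., 2020; Hermann and Holzmann, 2020; Tajdini et al., 2026). With $p<2$ moments, the optimal rate is then $n^{-(1-1/p)}$, even in fixed dimension. The second keeps the root-$n$ rate by restricting the error. Han et al. (2022) obtain root-$n$ intervals for the slopes from the Huber loss and one moment. Their errors may be asymmetric if they are identically distributed and independent of the covariates, or heteroskedastic if they are symmetric. The first case goes back to Carroll and Welsh (1988) in fixed dimension.

When asymmetry and heteroskedasticity occur together, robust regression can be inconsistent for the mean (Baldauf and Santos Silva, 2012). For a correctly specified parametric scale, Newey and Steigerwald (1997) restore identification by adding a location parameter that multiplies the scale. Theirs is the closest earlier idea to ours. It does not say how accurately the mean can be learned when the variance is infinite, the scale is unknown or nearly affine, and the dimension is large.

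In this article, we address that question under the restriction that $P(\epsilon\le0\mid X)$ is an unknown constant in a known interval $U$. The restriction covers independent errors, conditionally symmetric errors and location-scale errors. Under the design, sparsity and density conditions of Section 2, we construct an interval that is valid whatever the form of the heteroskedasticity. We then show that the optimal length at a given distribution is of order
$$R_n=n^{-1/2}+|\gamma_j|\min\Big\{|U|,\ n^{-(1-1/p)},\ \frac1{\kappa\sqrt n}\Big\}.\tag{1}$$
Here $\gamma_j$ is the $j$th coefficient of the best affine approximation to the scale, and $\kappa$ is the error of that approximation. The length results require a scale that is sparse affine up to an approximate multiple of a working function. They require location-scale errors only when $p<4/3$. The lower bound also needs bounded Fisher information and slack in the moment bound.

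Formula (1) shows that heteroskedasticity can be offset in three ways: by prior knowledge of the asymmetry, by moments, or by nonlinearity of the scale. The two settings of Han et al. (2022) correspond to $\gamma_j=0$ and $|U|=0$. Strongly nonlinear heteroskedasticity also gives the root-$n$ rate, and does so even for the intercept, where the rate is unattainable under homoskedasticity with unknown asymmetry and $p<2$. The hardest scales are affine or nearly affine. In the multiplicative model of Section 4, they produce the minimax rate $n^{-(3p-2)/(4p)}$, which is $n^{-1/4}$ under a first moment.

Section 2.1 describes the model and the method, and Section 2.2 gives the coverage, length and lower bound theorems. Section 3 selects the working function from the data. Section 4 treats multiplicative heteroskedasticity, and Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Linear model with a given working function

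### 2.1. Model and estimation method

Let $X\in\mathbb R^d$, $Z=(1,X^\top)^\top$ and
$$Y=Z^\top\theta^*+\epsilon,\qquad E(\epsilon\mid X)=0,\qquad E|\epsilon|^p\le M,\tag{2}$$
where $p\in[1,2]$ and $M$ are known. Assume that, almost surely,
$$P(\epsilon\le0\mid X)=u^*\quad\text{for an unknown }u^*\in U.\tag{3}$$
The closed interval $U$ is known and has length $|U|$. One may take $U=\{1/2\}$ under symmetry and a wide interval otherwise. The target is $\theta_j^*$ for a given $j\in\{0,\dots,d\}$, where $j=0$ is the intercept.

The observations are independent copies of $(X,Y)$. They are divided into four blocks of size $n$, and two more blocks are used in Section 3. The average over block $i$ is denoted by $\mathbb P_i$.

Write $f(\cdot\mid X)$, $F(\cdot\mid X)$ and $Q_u=Q_u(X)$ for the conditional density, distribution function and $u$-quantile of $\epsilon$. Define the *scale function* by
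$$\sigma(X)=1/f(0\mid X).$$
For location-scale errors, this is the usual scale up to a constant factor. Let $Z^\top\gamma$ be the least squares projection of $\sigma(X)$ on $Z$, and let $\kappa=\|\sigma-Z^\top\gamma\|_P$, where $\|g\|_P^2=Eg^2$. This defines $R_n$ in (1), with the convention $1/0=\infty$. Put $t_n=n^{-(1-1/p)}$ and $\bar t_n=\min(|U|,t_n)$.

By (3), the mean is a regression quantile of unknown level. For $u$ near $u^*$, the conditional $u$-quantile of $Y$ is approximately $Z^\top\theta^*+(u-u^*)\sigma(X)$. A wrong level therefore moves the $j$th coefficient by about $(u-u^*)\gamma_j$. It also creates a nonzero mean residual and a nonlinear term of size $|u-u^*|\kappa$. We discard the levels at which either is detected.

To detect the nonlinear term, choose a *working function* $h$, such as $h(X)=X_1^2$. Set $\Phi=(Z^\top,h(X))^\top$ and $\vartheta^*=(\theta^{*\top},0)^\top$, with coordinate vectors $e_0,\dots,e_{d+1}$. Fix an integer $\nu\ge1$, take $L\ge\log(n+d)$, and put
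$$b=n^{-1/(4\nu+1)},\quad\delta=b^\nu,\quad k=\lfloor\delta^{-2}L^{-4}\rfloor,\quad\lambda=\frac L{\sqrt n},\quad r=\frac1{\delta\sqrt{nL}}.$$
Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\nu-1$, and let $K_b(t)=K(t/b)/b$. Write $\|x\|_*$ for the Euclidean norm of the $2k$ entries of $x$ that are largest in absolute value.

**Step 1: initial estimators.** Let $\mathcal U=U\cap\{\min U+i/n:i=0,1,\dots\}$ and $l_u(t)=t\{u-I(t\le0)\}$. For each $u\in\mathcal U$, minimize
$$\mathbb P_1l_u(Y-\Phi^\top\vartheta)+\lambda\|\vartheta\|_1,\tag{4}$$
and keep the $k$ largest entries in absolute value. Call the result $\hat\vartheta_u$.

Let $v_1=e_j$ and $v_2=e_{d+1}$. Obtain $v_3$ from $\mathbb P_1\Phi$ by soft-thresholding at $\lambda$ every coordinate except the zeroth. Each of these vectors $v$ has a coordinate $\iota(v)$ equal to one, namely $j$, $d+1$ and $0$.

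**Step 2: pilot fit.** If $p\ge4/3$, let $\tilde\vartheta$ minimize $\mathbb P_2(Y-\Phi^\top\vartheta)^2$ among the $\hat\vartheta_u$, and put
$$\mathcal U'=\{u\in\mathcal U:|u-\mathbb P_2I(Y\le\Phi^\top\tilde\vartheta)|\le\delta\}.$$
If $p<4/3$, let $\tilde\vartheta$ be the $\hat\vartheta_u$ whose last coordinate is smallest in absolute value, and put $\mathcal U'=\mathcal U$.

**Step 3: debiasing weights.** Let $\Psi(x)=\|x\|_{2L}^2/2$. For each $v\in\{v_1,v_2,v_3\}$, start from $x_0=0$ and pass once through block 3:
$$m_i=-bL^{-4}\nabla\Psi(x_{i-1}),\qquad x_i=x_{i-1}+K_b(Y_i-\Phi_i^\top\tilde\vartheta)\Phi_i\Phi_i^\top m_i-v.\tag{5}$$
Set $\hat m_v=n^{-1}\sum_{i=1}^nm_i$ and $g_v=\Phi^\top\hat m_v$. The same weights serve all levels, which avoids a logarithmic loss in the length.

**Step 4: intervals.** Define
$$S_v(u)=\mathbb P_4\,g_v\{u-I(Y\le\Phi^\top\hat\vartheta_u)\},\qquad J_v(u)=\mathbb P_4\,K_b(Y-\Phi^\top\hat\vartheta_u)g_v\Phi .$$
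Let $\tau_v(u)$ be coordinate $\iota(v)$ of $J_v(u)$, and let $z$ be the standard normal $(1-\alpha/8)$-quantile. Let $I_v(u)$ be the set of $t$ such that
$$\big|S_v(u)+\tau_v(u)(v^\top\hat\vartheta_u-t)\big|\le z\sqrt{u(1-u)\mathbb P_4g_v^2/n}+r\|J_v(u)-\tau_v(u)v\|_*.\tag{6}$$
With $T(u)=\mathbb P_4(Y-\Phi^\top\hat\vartheta_u)+v_3^\top\hat\vartheta_u$, accept a level $u\in\mathcal U'$ if
$$0\in I_{v_2}(u)\quad\text{and}\quad\operatorname{dist}\{T(u),I_{v_3}(u)\}\le(8M/\alpha)^{1/p}t_n+n^{-1/2}.\tag{7}$$
The confidence interval $\mathrm{CI}_j$ is the convex hull of the sets $I_{v_1}(u)$ over the accepted levels.

Several ingredients have precedents. Program (4) is that of Belloni and Chernozhukov (2011). Testing that an added regressor has coefficient zero follows Chernozhukov and Hansen (2008), and the union over accepted nuisance values follows Berger and Boos (1994). Recursion (5) is the $p$-norm online algorithm (Gentile, 2003), applied here to the balancing problem of Javanmard and Montanari (2014).

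### 2.2. Theoretical results

Fix $B\ge2$. We call the error *regular at level $u$* if, almost surely, $f(\cdot\mid X)\le B$, $f(Q_u\mid X)\ge1/B$, and the first $\nu$ derivatives of $f(\cdot\mid X)$ exist and are bounded by $B$ within distance $1/B$ of $Q_u$.

The quantities $B,\nu,K,p,M,\alpha$ are fixed, and everything else may vary with $n$. Each result holds along every sequence that satisfies its conditions, and hence uniformly. Coverage requires three conditions.

**(C1)** For every unit vector $y$, $E(\Phi^\top y)^2\ge1/B$ and $E\exp(|\Phi^\top y|/B)\le2$.

**(C2)** Equations (2) and (3) hold, $U\subset[1/B,1-1/B]$, and the error is regular at $u^*$.

**(C3)** $k\ge1$ and $\|\theta^*\|_0\le k$.

The length results use two more. The constant $c_0>0$ below is sufficiently small and depends only on the fixed quantities.

**(C4)** If $p<4/3$, then $\epsilon/\sigma(X)$ is independent of $X$ and the error is regular at every $u\in U$.

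**(C5)** We can write $\sigma(X)=Z^\top a+\omega h(X)+\rho(X)$, where $\|\theta^*\|_0+\|a\|_0<k$ and $\|\rho\|_P\le c_0|\omega|$.

Condition (C1) imposes no sparsity on an inverse Gram matrix. Condition (C3) permits about $n^{2\nu/(4\nu+1)}/L^4$ nonzero coefficients. The exponent is $2/5$ for $\nu=1$ and tends to $1/2$ as $\nu$ grows. Condition (C4) is empty for $p\ge4/3$. Condition (C5) allows the working function to be wrong by a small fixed relative error. It includes constant and sparse affine scales, with $\omega=0$. The method uses neither $B$ nor the true sparsity.

**Theorem 1.** *Under (C1)–(C3), $\liminf_nP(\theta_j^*\in\mathrm{CI}_j)\ge1-\alpha$.*

Thus coverage requires no relation between $h$ and the scale. The next theorem bounds the length.

**Theorem 2.** *Under (C1)–(C5), $|\mathrm{CI}_j|=O_P(R_n)$. If $U$ is a single point, (C1)–(C3) alone give $|\mathrm{CI}_j|=O_P(n^{-1/2})$.*

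The lower bound holds at each distribution, and not only in the worst case.

**Theorem 3.** *Let $P$ satisfy (C1)–(C5) and $E|\epsilon|^p\le M/2$. Suppose that, almost surely, $f(\cdot\mid X)$ is absolutely continuous with $\int(f')^2/f\le B$. Let $\tilde I$ be any interval based on at most $6n$ observations. Suppose that it has asymptotic coverage at least $1-\alpha$, uniformly over the distributions that have the same law of $X$ and satisfy (C2)–(C3) with $2B$ in place of $B$. Then for every $\alpha'>0$ there is $c>0$ such that*
$$\liminf_nP(|\tilde I|\ge cR_n)\ge1-2\alpha-\alpha'.$$
*If $\epsilon/\sigma(X)$ is independent of $X$ under $P$, coverage is needed only over those distributions whose error is this same $\sigma(X)$ times a variable independent of $X$.*

**Remark 1.** For $\alpha<1/2$ and under the conditions of Theorem 3, root-$n$ length is attainable if and only if
$$|\gamma_j|\min(\sqrt n\,\bar t_n,\ 1/\kappa)=O(1).$$
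When $U$ has fixed positive length, the main cases are as follows.

| Scale function | Optimal length for slope $j$ |
|---|---|
| Constant | $n^{-1/2}$ (but $n^{-(1-1/p)}$ for the intercept) |
| Affine, with $\lvert\gamma_j\rvert\asymp1$ | $n^{-(1-1/p)}$ |
| Nonlinear, with $\kappa\asymp1$ | $n^{-1/2}$ (also for the intercept) |

**Remark 2.** Suppose that $Z$ satisfies the bounds in (C1), that $\|\theta^*\|_0+\|\gamma\|_0<k$, and that $(\sigma-Z^\top\gamma)/\kappa$ has bounded sub-exponential norm. Taking this function as $h$ gives (C5) with $\rho=0$, and (C1) after enlarging $B$. So, under the remaining conditions, (1) is the best order attainable at every such scale function. In fixed dimension, this includes every fixed non-affine $\sigma$, however rough. Section 3 concerns attaining that order without knowing $h$.

**Remark 3.** Some restriction such as (3) is needed to improve on $t_n$. Suppose $E|\epsilon|^p\le M/2$, and let $\pi=c/n$ and $q=c't_n$ for small constants $c,c'$. Add $q$ to $\theta_j^*$. Replace the error by $\epsilon-qZ_j$ with probability $1-\pi$, and by $(1-\pi)qZ_j/\pi$ otherwise. Then (2) still holds, and the sample is unchanged with probability at least $1-6c$. Hence an interval valid under (2) alone has length at least of order $t_n$, even at homoskedastic symmetric errors. This is the contamination argument of Bahadur and Savage (1956), which also enters the proof of Theorem 3.

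## 3. Location-scale model with an unknown form of heteroskedasticity

### 3.1. Model and estimation method

Let $\mathcal H$ be a finite library of working functions, write $\Phi_h=(Z^\top,h(X))^\top$, and take $L\ge\log(n+d+|\mathcal H|)$. For each $h\in\mathcal H$ and $u\in\{1/4,3/4\}$, solve (4) on block 5 with regressors $\Phi_h$. Keep the $\lfloor k/3\rfloor$ largest entries in absolute value, and call the result $\hat\vartheta_{h,u}$. Select
$$\hat h\in\operatorname*{argmin}_{h\in\mathcal H}\sum_{u\in\{1/4,3/4\}}\mathbb P_6\,l_u(Y-\Phi_h^\top\hat\vartheta_{h,u}).$$
Let $\widehat{\mathrm{CI}}_j$ be the interval of Section 2, computed with $\hat h$ on blocks 1–4.

### 3.2. Theoretical results

We replace (C4)–(C5) by the following conditions, in which $c_1>0$ is a sufficiently small constant.

**(D1)** The variable $\epsilon/\sigma(X)$ is independent of $X$. The error is regular at every level in the smallest interval containing $U$, $1/4$ and $3/4$.

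**(D2)** For some $h^*\in\mathcal H$, $\sigma=Z^\top a+\omega h^*+\rho$ with $\|\rho\|_P\le c_1|\omega|$. Both $\theta^*$ and $a$ have at most $s$ nonzero entries, where $1\le s\le k/9$.

**Theorem 4.** *Assume (C2), (C3), and (C1) for every $h\in\mathcal H$. Then $\liminf_nP(\theta_j^*\in\widehat{\mathrm{CI}}_j)\ge1-\alpha$. If (D1)–(D2) also hold, then*
$$|\widehat{\mathrm{CI}}_j|=O_P\{(1+L\sqrt s\,\bar t_n)R_n\}.$$
*In particular, the length is $O_P(R_n)$ when $p\ge4/3$. For every $p\in[1,2]$, it is also $O_P(R_n)$ if $\kappa\bar t_n=O(n^{-1/2})$, or if $\kappa\ge CL\sqrt{s/n}$ for a sufficiently large constant $C$.*

## 4. Application

We apply the theory to a bounded version of the multiplicative model of Harvey (1976). Let $X\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/B,B]$, and let
$$\epsilon=\Lambda(X^\top\psi)\,\zeta,\qquad\zeta\text{ independent of }X.$$
The vector $\psi$ and the law of $\zeta$ are unknown. The known link $\Lambda$ is bounded above and away from zero, has three bounded derivatives, and satisfies $\Lambda'(0)\Lambda''(0)\ne0$. An example is the exponential function, smoothly flattened outside a bounded interval.

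Fix $j\ge1$, $\alpha<1/2$, an integer $s_0\ge1$ and an interval $U$ of positive length. Let $L$ be a sufficiently large multiple of $\log(n+d)$, and let $s_0<s\le k/9$. Denote by $\mathcal G$ the class of these distributions that satisfy (C2), (D1), $\|\theta^*\|_0\le s$, $\|\psi\|_0\le s_0$ and $\|\psi\|_2\le1$. Let $\mathcal G_0$ be the subclass in which only $\psi_j$ may be nonzero and $|\psi_j|$ is at most a sufficiently small constant.

**Corollary 1.** *Put $R_n^\circ=n^{-(3p-2)/(4p)}$.*

*(i) For every $p\in[1,2]$, the interval with $h=X_j^2$ has length $O_P(R_n^\circ)$ uniformly over $\mathcal G_0$.*

*(ii) If $p>1$ and $sL^2=O(n^{2-2/p})$, a library of polynomial size gives length $O_P(R_n^\circ)$ uniformly over $\mathcal G$.*

*(iii) If $B$ and $M$ are large enough, no interval with uniform asymptotic coverage $1-\alpha$ over $\mathcal G_0$ has length $o_P(R_n^\circ)$ uniformly over $\mathcal G_0$.*

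The minimax length is thus the geometric mean of the parametric rate and the heavy-tailed rate $t_n$. The hardest case has $|\psi_j|\asymp n^{-(2-p)/(4p)}$. At that size, the linear part of the scale biases the slope, while the curvature is too weak to improve on the moment bound.

## 5. Concluding remarks

We have determined, up to constants and for the scale functions in (C5), the optimal interval length when heavy tails, asymmetry and heteroskedasticity occur together and the sign probability of the error is constant. The gain from a nonlinear scale rests on (3) and on the linearity of the mean, both of which are substantive assumptions.

Our conditions do not nest those of Han et al. (2022). We assume identically distributed pairs $(X,Y)$ and a locally smooth density, whereas they allow non-identically distributed symmetric errors and assume a sparse row of the inverse Gram matrix.

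Some questions remain. For $p<4/3$, Theorem 4 may lose a factor when $n^{-1/2}/\bar t_n\ll\kappa\lesssim L\sqrt{s/n}$, and we do not know how much of this loss is necessary. We have not optimized the constants, the sample splitting or the sparsity range, and we report no numerical study.

## Appendix A. Proofs

### A.1. Preliminaries

Generic positive constants $c,C$ depend only on the fixed quantities, and not on $c_0$ or $c_1$. We take $n$ large. "With high probability" means with probability tending to one. Since $k\ge1$, the definitions give
$$nb=\delta^{-4},\quad L^2\delta\le1,\quad\lambda\sqrt k\le r/\sqrt L,\quad n^{-1/2}\le r=o(\delta),\quad r\delta=o(n^{-1/2}),\quad n^{-1/4}\log^2n=o(\delta).$$

At a regular level put $w_u=f(Q_u\mid X)$ and $H_u=Ew_u\Phi\Phi^\top$. For all real $t$,
$$|F(Q_u+t\mid X)-u-w_ut|\le Ct^2,\tag{A.1}$$
$$|E\{K_b(\epsilon-Q_u-t)\mid X\}-w_u|\le C(\delta+|t|),\tag{A.2}$$
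$$c\min(t^2,|t|)\le E\{l_u(\epsilon-Q_u-t)-l_u(\epsilon-Q_u)\mid X\}\le Ct^2.\tag{A.3}$$
The first two bounds follow from Taylor's theorem for small $|t|$, and from boundedness otherwise. The middle term of (A.3) equals $\int_0^t\{F(Q_u+x\mid X)-u\}\,dx$, and $f\ge1/(2B)$ within distance $1/(2B^2)$ of $Q_u$. We also have $E\{|K_b(\epsilon-t)|^i\mid X\}\le Cb^{1-i}$ for $i=1,2$.

Regularity at $u^*$ implies regularity, with constant $2B$, at all levels within a small constant of $u^*$. At those levels,
$$|u-u^*|/B\le|Q_u|\le2B|u-u^*|,\qquad|Q_u-(u-u^*)\sigma|\le C(u-u^*)^2.\tag{A.4}$$

We call a regular level $u$ *admissible* if it comes with a nonrandom $k$-sparse vector $\vartheta_u$ such that
$$\rho_u=Z^\top\theta^*+Q_u-\Phi^\top\vartheta_u$$
has norm $\chi_u=\|\rho_u\|_P$ below a sufficiently small constant. We then write $\Delta_u=\hat\vartheta_u-\vartheta_u$. Let $u_0\in\mathcal U$ be within $1/n$ of $u^*$. It is admissible with $\vartheta_{u_0}=\vartheta^*$ and $\chi_{u_0}\le C/n$.

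**Lemma 1.** *Let $u$ be admissible, with $\|\vartheta_u\|_0\le s'$ for some $1\le s'\le k$. With probability at least $1-e^{-3L}$, every minimizer of (4) is within Euclidean distance $C(\lambda\sqrt{s'}+\chi_u)$ of $\vartheta_u$. This remains true after keeping only its $s''$ largest entries, for any $s''\ge s'$.*

*Proof.* Let $\mathcal L(\Delta)=\mathbb P_1\{l_u(Y-\Phi^\top(\vartheta_u+\Delta))-l_u(Y-\Phi^\top\vartheta_u)\}$. By (C1) and the Paley–Zygmund inequality, $P(|\Phi^\top y|\ge c)\ge c$ for unit vectors $y$. Hence (A.3) gives, for $\|\Delta\|_2\le1$,
$$E\mathcal L(\Delta)\ge cE\min\{(\Phi^\top\Delta)^2,1\}-C\chi_u^2\ge c\|\Delta\|_2^2-C\chi_u^2.$$
Put $R=C_0(\lambda\sqrt{s'}+\chi_u)$ for a large constant $C_0$. Admissibility ensures $R\le1$. Let $A=R^2/\lambda$ and $W=\sup_{\|\Delta\|_1\le A}|\mathcal L(\Delta)-E\mathcal L(\Delta)|$.

The loss is 1-Lipschitz. With independent random signs $\xi$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
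$$Ee^{tW}\le E\exp(4tA\|\mathbb P_1\xi\Phi\|_\infty)\le2(d+2)\exp(Ct^2A^2/n),\qquad0\le tA\le cn.$$
Taking $tA=\sqrt{nL}$ shows that $W\le CR^2/\sqrt L$ with probability at least $1-e^{-3L}$.

On this event, consider the convex set $\{\|\Delta\|_2\le R,\ \lambda\|\Delta\|_1\le R^2\}$. There the increment of (4) from $\vartheta_u$ is at least
$$c\|\Delta\|_2^2+\lambda\|\Delta\|_1-2\lambda\sqrt{s'}R-C\chi_u^2-CR^2/\sqrt L.$$
This is positive on the boundary when $C_0$ is large. By convexity, all minimizers lie inside. Thresholding gives the nearest $s''$-sparse vector, so it at most doubles the distance to $\vartheta_u$. ∎

Consequently, for any nonrandom set $\mathcal A\subset\mathcal U$ of admissible levels, with high probability,
$$\|\Delta_u\|_2\le r/2+C\chi_u\quad\text{for all }u\in\mathcal A.\tag{A.5}$$
In particular, $\|\hat\vartheta_{u_0}-\vartheta^*\|_2\le r$ with high probability.

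**Lemma 2.** *Under (C1)–(C3) with $p\ge4/3$, $\|\tilde\vartheta-\vartheta^*\|_2=o_P(\delta)$. With high probability, $u_0\in\mathcal U'\subset[u^*-2\delta,u^*+2\delta]$.*

*Proof.* Condition on block 1. Let $y$ range over the at most $n+1$ unit vectors in the directions $\hat\vartheta_u-\vartheta^*$. With high probability, $|\Phi_i^\top y|\le C\log n$ for all these $y$ throughout block 2. By truncation and Hoeffding's inequality, also $c\le\mathbb P_2(\Phi^\top y)^2\le C$ for all of them.

Let $W=\max_y|\mathbb P_2\epsilon\Phi^\top y|$. Given the covariates, symmetrization and the maximal inequality for Rademacher sums bound the mean of $W$ by
$$Cn^{-1}(\log n)^{3/2}E\Big\{\Big(\sum_i\epsilon_i^2\Big)^{1/2}\Bigm|X_1,\dots,X_n\Big\}.$$
Since $E(\sum_i\epsilon_i^2)^{1/2}\le(nM)^{1/p}$ and $t_n\le n^{-1/4}$, we get $W=o_P(\delta)$.

Put $x=\|\tilde\vartheta-\vartheta^*\|_2$. Comparison with $\hat\vartheta_{u_0}$ gives $cx^2-2Wx\le Cr^2+2Wr$, so $x\le C(r+W)=o_P(\delta)$. Hoeffding's inequality, a union bound and $f\le B$ now give $\mathbb P_2I(Y\le\Phi^\top\tilde\vartheta)=u^*+o_P(\delta)$. ∎

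**Lemma 3.** *Condition on blocks 1 and 2, and let $H=EK_b(Y-\Phi^\top\tilde\vartheta)\Phi\Phi^\top$. Suppose that $\lambda_{\min}(H)\ge c$ and $\|v\|_2\le C$. Then $\|H\hat m_v-v\|_*=O_P(\delta)$, and $\|\hat m_v\|_2\le C$ with high probability.*

*Proof.* In this proof, $\|\cdot\|$ is the $\ell_{2L}$ norm, $\eta=bL^{-4}$, $\xi_i=x_i-x_{i-1}$, and $E_i$ is expectation given the first $i-1$ observations. We use the standard inequality (Dümbgen et al., 2010)
$$\Psi(x+y)\le\Psi(x)+\nabla\Psi(x)^\top y+L\|y\|^2.\tag{A.6}$$
Summing along (5) gives
$$0\le\eta\Psi(x_i)\le\sum_{l\le i}\big(-m_l^\top\xi_l+\eta L\|\xi_l\|^2\big).\tag{A.7}$$
By (C1), $E\|\Phi\|^4\le\{(d+2)(CL)^{2L}\}^{2/L}\le CL^4$. Therefore
$$E_i\|\xi_i\|^2\le CL^2(1+\|m_i\|_2^2)/b,\qquad E_im_i^\top\xi_i\ge c\|m_i\|_2^2-C,$$
$$E_i|m_i^\top\xi_i|\le C(1+\|m_i\|_2^2),\qquad\operatorname{Var}_i(m_i^\top\xi_i)\le C\|m_i\|_2^4/b.$$
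The dual exponent of $2L$ is at most two, so $\|m_i\|_2\le\eta\|x_{i-1}\|$. By induction, $x_i$ and $m_i$ have finite second moments. Since $\eta L^3/b=1/L\to0$, taking expectations in (A.7) gives
$$\eta E\Psi(x_n)+\sum_iE\|m_i\|_2^2\le Cn.$$

Write $x_n=n(H\hat m_v-v)+x_n'$, where $x_n'=\sum_i(\xi_i-E_i\xi_i)$. Applying (A.6) to this martingale gives $E\Psi(x_n')\le CnL^3/b$. Thus
$$\|H\hat m_v-v\|_\infty=O_P(L^2/\sqrt{nb})=O_P(L^2\delta^2).$$
Multiplying by $\sqrt{2k}$ proves the first claim.

Next, (A.7) gives $\max_i\eta\Psi(x_i)=O_P(n)$, so $\max_i\|m_i\|_2^2=O_P(\eta n)$. Hence $\sum_i\operatorname{Var}_i(m_i^\top\xi_i)=O_P(\eta n^2/b)=o_P(n^2)$. By stopping and Chebyshev's inequality, $\sum_i(m_i^\top\xi_i-E_im_i^\top\xi_i)=o_P(n)$. Also $\eta L\sum_i\|\xi_i\|^2=o_P(n)$. Now (A.7) yields $c\sum_i\|m_i\|_2^2\le Cn+o_P(n)$, and the second claim follows by convexity. ∎

Put $G_v(u)=\mathbb P_4\,g_v\{u-I(\epsilon\le Q_u)\}$.

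**Lemma 4.** *Let $\mathcal A\subset\mathcal U$ be a nonrandom set of admissible levels. With high probability, $\|v_3\|_2\le C$ and the following hold for all $u\in\mathcal A$ and all three $v$:*
$$\|J_v(u)-H_u\hat m_v\|_*\le C\|\hat m_v\|_2(\delta+\chi_u),\tag{A.8}$$
$$|S_v(u)+J_v(u)^\top\Delta_u-G_v(u)|\le\|\hat m_v\|_2\{o(n^{-1/2})+C\chi_u\},\tag{A.9}$$
$$|T(u)-v_3^\top\vartheta_u-\mathbb P_4(Y-\Phi^\top\vartheta_u)|\le o(n^{-1/2})+C\chi_u.\tag{A.10}$$

*Proof.* Condition on blocks 1–3, on the event (A.5). By homogeneity, take $\|\hat m_v\|_2=1$. With high probability, $g_v$ and all coordinates of $\Phi$ are bounded by $CL$ throughout block 4. For large $C$, truncation at this level changes the expectations below by $O(n^{-2})$. We may therefore use Bernstein's inequality for bounded variables, with a union bound over levels and coordinates.

Let $D_u=\Phi^\top\Delta_u-\rho_u$. Then $Y-\Phi^\top\hat\vartheta_u=\epsilon-Q_u-D_u$ and $\|D_u\|_P\le C(r+\chi_u)$. By (A.2) and the Cauchy–Schwarz inequality,
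$$\|EJ_v(u)-H_u\hat m_v\|_2\le C(\delta+\chi_u).$$
The summands of each coordinate of $J_v(u)$ have variance at most $C/b$ and size at most $CL^2/b$. Hence
$$\|J_v(u)-EJ_v(u)\|_\infty\le C(\sqrt L\,\delta^2+L^3\delta^4)\le C\sqrt L\,\delta^2.$$
Multiplying by $\sqrt{2k}$ proves (A.8).

By $f\le B$ and (A.1), the mean of $S_v(u)-G_v(u)$ is $-\hat m_v^\top H_u\Delta_u+O(\|\Delta_u\|_2^2+\chi_u)$. Its summands have variance at most $BEg_v^2|D_u|\le C(r+\chi_u)$. So its deviation from the mean is at most
$$C\sqrt{L(r+\chi_u)/n}+CL^2/n\le o(n^{-1/2})+\chi_u.$$
Since $\Delta_u$ is $2k$-sparse, (A.8) gives
$$|(J_v(u)-H_u\hat m_v)^\top\Delta_u|\le C(\delta+\chi_u)(r+\chi_u).$$
These bounds prove (A.9).

Finally, with high probability $\mathbb P_1\Phi$ and $\mathbb P_4\Phi$ are within $\lambda$ of $E\Phi$ in every coordinate. Then $\|v_3\|_2\le\|E\Phi\|_2\le C$ and $\|v_3-\mathbb P_4\Phi\|_*\le3\lambda\sqrt{2k}\le r$. The left side of (A.10) equals $|(v_3-\mathbb P_4\Phi)^\top\Delta_u|$, which is at most $r(r+C\chi_u)$. ∎

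### A.2. Proof of Theorem 1

Apply Lemma 4 at $u_0$, with $\vartheta_{u_0}=\vartheta^*$. Since $\|\Delta_{u_0}\|_2\le r$, (A.9) gives
$$|S_v+\tau_vv^\top\Delta_{u_0}|\le|G_v|+r\|J_v-\tau_vv\|_*+o(n^{-1/2})\|\hat m_v\|_2,$$
with all terms evaluated at $u_0$. If $\hat m_v=0$, then $I_v(u_0)=\mathbb R$. Otherwise, given blocks 1–3, $G_v$ is an average of independent centered variables. Their variance is $u_0(1-u_0)Eg_v^2\asymp\|\hat m_v\|_2^2$, and their third absolute moment is at most $C\|\hat m_v\|_2^3$. The Berry–Esseen theorem, with Chebyshev's inequality for $\mathbb P_4g_v^2$, gives
$$P\{v^\top\vartheta^*\notin I_v(u_0)\}\le\alpha/4+o(1).$$

The inequality of von Bahr and Esseen (1965) states that $E|\sum_i\epsilon_i|^p\le2\sum_iE|\epsilon_i|^p$ for independent centered variables and $1\le p\le2$. Hence $|\mathbb P_4\epsilon|\le(8M/\alpha)^{1/p}t_n$ with probability at least $1-\alpha/4$.

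These four events hold together with probability at least $1-\alpha-o(1)$. By (A.10) and, when $p\ge4/3$, Lemma 2, the level $u_0$ is then accepted and $\theta_j^*\in I_{v_1}(u_0)$. ∎

### A.3. Proof of Theorem 2

Under (C5), (C1) gives $\kappa\le C|\omega|$ and $\kappa\ge B^{-1/2}\|(a-\gamma,\omega)\|_2-c_0|\omega|$. Also $\kappa\le B$. Therefore
$$|\omega|\asymp\kappa,\qquad\|a-\gamma\|_2\le C\kappa,\qquad R_n\asymp n^{-1/2}+|a_j|q^*,\tag{A.11}$$
where $q^*=\min\{\bar t_n,(\kappa\sqrt n)^{-1}\}$.

For later use, we also allow $\|\rho\|_P\le r$ in place of $\|\rho\|_P\le c_0|\omega|$, up to (A.15). In both cases $\|\rho\|_P\le Cc_0$, and $\bar a=(a^\top,\omega)^\top$ has bounded norm.

*Admissible levels.* If $p\ge4/3$, put $\mathcal A=\{u\in\mathcal U:|u-u^*|\le2\delta\}$, $q_u=u-u^*$ and $\phi_u=1$. If $p<4/3$, put $\mathcal A=\mathcal U$, let $q_u$ be the $u$-quantile of $\epsilon/\sigma$, and let $\phi_u$ be the density of $\epsilon/\sigma$ at $q_u$.

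In either case, $\mathcal U'\subset\mathcal A$ with high probability, $|q_u|\asymp|u-u^*|$ and $\phi_u\asymp1$. Set $\vartheta_u=\vartheta^*+q_u\bar a$, which is $k$-sparse. By (A.4) or (C4),
$$\chi_u\le|q_u|\|\rho\|_P+Cq_u^2I(p\ge4/3),\qquad\|H_u-\phi_uH_{u^*}\|_{\rm op}\le C\delta.\tag{A.12}$$
So all levels in $\mathcal A$ are admissible when $c_0$ is small.

*The pilot.* If $p<4/3$, write $\tilde\vartheta=\hat\vartheta_{\hat u}$. The last coordinate of $\hat\vartheta_{u_0}$ is at most $Cr$ in absolute value. The definition of $\hat u$ and (A.5) then give
$$|q_{\hat u}||\omega|\le Cr+C|q_{\hat u}|\|\rho\|_P.$$
Under either assumption on $\rho$, it follows that $\chi_{\hat u}\le Cr$ and $\|\Delta_{\hat u}\|_2\le Cr$. If $p\ge4/3$, we use Lemma 2 instead. In both cases, (A.2) shows that with high probability
$$\|H-\tilde\phi H_{u^*}\|_{\rm op}\le C\delta\quad\text{for some }\tilde\phi\asymp1.$$
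Lemma 3 therefore applies. Together with (A.8) and (A.12), it gives, uniformly over $\mathcal A$,
$$\|J_v(u)-(\phi_u/\tilde\phi)v\|_*\le O_P(\delta)+C\chi_u.$$
Hence, with high probability, $\tau_v(u)\ge c$ and $\|J_v(u)-\tau_v(u)v\|_*\le O_P(\delta)+C\chi_u$.

*Location of the intervals.* The variable $V=F(\epsilon\mid X)$ is uniform and independent of $X$, and $I(\epsilon\le Q_u)=I(V\le u)$ almost surely. The process $\{u-I(V\le u)\}/(1-u)$ is a martingale in $u$. Doob's inequality gives $\max_{u\in\mathcal A}|G_v(u)|=O_P(n^{-1/2})$.

For $t\in I_v(u)$, the quantity $\tau_v(u)|t-v^\top\vartheta_u|$ is at most the right side of (6) plus
$$|S_v(u)+J_v(u)^\top\Delta_u|+\|J_v(u)-\tau_v(u)v\|_*\|\Delta_u\|_2.$$
By (A.5), (A.9) and $r\delta=o(n^{-1/2})$, with high probability,
$$\sup_{t\in I_v(u)}|t-v^\top\vartheta_u|\le W_n+C\chi_u\quad\text{for all }u\in\mathcal A.\tag{A.13}$$
Here $W_n=O_P(n^{-1/2})$ does not depend on $u$, and $C$ is nonrandom.

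*Accepted levels.* Let $\hat q$ be the largest $|q_u|$ over the accepted levels, or zero if there are none. We have $\mathbb P_4(Y-\Phi^\top\vartheta_u)=\mathbb P_4\epsilon-q_u\mathbb P_4\Phi^\top\bar a$. Here $\mathbb P_4\epsilon=O_P(t_n)$, and $\mathbb P_4\Phi^\top\bar a=E(\sigma-\rho)+o_P(1)$ exceeds $1/(2B)$ with high probability. The second test in (7), together with (A.10), (A.12) and (A.13), yields
$$\hat q\le O_P(t_n)+C(\|\rho\|_P+\delta)\hat q.$$
Thus $\hat q=O_P(t_n)$. Also $\hat q\le C|U|$, so $\hat q=O_P(\bar t_n)$.

If $p\ge4/3$, then $\hat q^2=O_P(n^{-1/2})$. So in both cases $\chi_u\le\hat q\|\rho\|_P+O_P(n^{-1/2})$ at the accepted levels. Applying (A.13) to $v_2$ and to $v_1$ gives
$$|\omega|\hat q\le O_P(n^{-1/2})+C\|\rho\|_P\hat q,\tag{A.14}$$
$$|\mathrm{CI}_j|\le O_P(n^{-1/2})+C(|a_j|+\|\rho\|_P)\hat q.\tag{A.15}$$
Under (C5), (A.14) implies $|\omega|\hat q=O_P(n^{-1/2})$. Hence $\hat q=O_P(q^*)$ and $\|\rho\|_P\hat q=O_P(n^{-1/2})$. The result follows from (A.11) and (A.15).

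If $U=\{u^*\}$, take $\vartheta_{u^*}=\vartheta^*$, so that $\chi_{u^*}=0$ and $\tilde\vartheta=\hat\vartheta_{u^*}$. The proof of (A.13) then uses neither (C4) nor (C5), and it gives the second claim. ∎

### A.4. Proof of Theorem 3

It suffices to construct an allowed distribution $P'$ with $|\theta_j'-\theta_j^*|\ge cR_n$ such that the laws of the two samples are within $\alpha'$ in total variation. Under $P$, the interval then contains both values with probability at least $1-2\alpha-\alpha'-o(1)$.

By the bound on the Fisher information, adding $t(X)$ to $Y$ moves the law of one observation by a squared Hellinger distance of at most $B\|t\|_P^2/4$. It therefore moves the law of the sample by at most
$$C\sqrt n\,\|t\|_P\tag{A.16}$$
in total variation. If $q^*\le n^{-1/2}$, then $R_n\asymp n^{-1/2}$, and adding $cn^{-1/2}$ to $\theta_j^*$ suffices.

Suppose that $q^*>n^{-1/2}$. Let $u$ be at distance $c_2q^*$ from $u^*$, toward the farther endpoint of $U$, where $c_2\le1/4$ is small. Define $q=q_u$ as in Section A.3. Then $|q|\asymp c_2q^*$ and $c\le Q_u/q\le C$. By (A.4), (C4) and (A.11),
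$$\|Q_u-qZ^\top a\|_P\le C|q|\kappa+Cq^2I(p\ge4/3)\le Cc_2n^{-1/2}.\tag{A.17}$$

Put $\theta'=\theta^*+qa$, which is $k$-sparse, and $\pi=\alpha'/(12n)$. With an independent standard normal variable $N$, define the new error by
$$\epsilon'=\begin{cases}\epsilon-Q_u&\text{with probability }1-\pi,\\ (Q_u/q)\{N+(1-\pi)q/\pi\}&\text{with probability }\pi.\end{cases}$$
We check (C2).

- Direct calculation gives $E(\epsilon'\mid X)=0$.
- The probability $P(\epsilon'\le0\mid X)$ is constant and within $\pi$ of $u$. It lies in $U$, because $u$ is at least $c_2n^{-1/2}$ from both endpoints.
- The conditional density is $(1-\pi)f(\cdot+Q_u\mid X)$ plus $\pi$ times a normal density whose standard deviation lies in $[c,C]$. Since $|Q_u|\le Cc_2$, regularity holds with constant $2B$ for small $c_2$.
- Since $q^*\le t_n$, for small $c_2$,
$$E|\epsilon'|^p\le\{(M/2)^{1/p}+Cc_2\}^p+C\pi+Cc_2^p(\alpha'/12)^{1-p}\le M.$$

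In the first branch, the new response is $Y+qZ^\top a-Q_u$. By (A.16) and (A.17), the total variation distance between the samples is at most $6n\pi+Cc_2\le\alpha'$. Moreover $|\theta_j'-\theta_j^*|\asymp c_2|a_j|q^*$.

Use this alternative if $|a_j|q^*\ge n^{-1/2}$, and the shift by $cn^{-1/2}$ otherwise. By (A.11), the separation is of order $R_n$. If $\epsilon/\sigma$ is independent of $X$, then $Q_u$ is a constant multiple of $\sigma$, so $\epsilon'/\sigma$ is also independent of $X$. ∎

### A.5. Proof of Theorem 4

The earlier results are uniform, so we may apply them conditionally on blocks 5 and 6. This proves coverage. Under (D2), (A.11) holds with $h^*$ in place of $h$. Let $C_1$ be a large constant.

*Case 1: $|\omega|<C_1\lambda\sqrt s$.* Whatever $\hat h$ is, write $\sigma=Z^\top a+0\cdot\hat h+\rho'$. Then $\|\rho'\|_P\le C\kappa\le r$. By (A.15) and $\hat q=O_P(\bar t_n)$, the length is
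$$O_P\{n^{-1/2}+(|\gamma_j|+\kappa)\bar t_n\}=O_P\{(1+\sqrt n\,\kappa\bar t_n)R_n\},$$
and $\sqrt n\,\kappa=O(L\sqrt s)$ in this case.

*Case 2: $|\omega|\ge C_1\lambda\sqrt s$.* We show that $\hat h$ satisfies (C5) with high probability. For $u\in\{1/4,3/4\}$, let $q_u$ be the $u$-quantile of $\epsilon/\sigma$, and put
$$O_u=Z^\top\theta^*+q_u(\sigma-\rho),\qquad D_{h,u}=\Phi_h^\top\hat\vartheta_{h,u}-O_u,\qquad\Gamma_h=\max_u\|D_{h,u}\|_P,$$
$$W_h=\sum_u\{l_u(Y-\Phi_h^\top\hat\vartheta_{h,u})-l_u(Y-O_u)\}.$$
Then $\hat h$ minimizes $\mathbb P_6W_h$.

Condition on block 5. Each $D_{h,u}$ has the form $\Phi_h^\top y-q_u\omega h^*$. By (C1), its sub-exponential norm is at most $C(\Gamma_h+|\omega|)$, and the same bound holds for $W_h$. Since $\sqrt{L/n}=o(|\omega|)$, Bernstein's inequality gives, with high probability and for all $h$,
$$|\mathbb P_6W_h-EW_h|\le o(1)|\omega|(\Gamma_h+|\omega|).$$
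By (A.3),
$$c\max_uE\min(D_{h,u}^2,|D_{h,u}|)-Cc_1^2\omega^2\le EW_h\le C(\Gamma_h^2+c_1^2\omega^2).$$

Fix a small $\varrho>0$, and suppose that $\Gamma_h\ge\varrho|\omega|$. The Paley–Zygmund inequality gives $P(|D_{h,u}|\ge\Gamma_h/2)\ge c\varrho^4$ for the maximizing $u$. As $|\omega|\le C$, the maximum in the last display is at least $c\varrho^5|\omega|\Gamma_h$. Hence
$$\mathbb P_6W_h\ge(c\varrho^6-Cc_1^2)\omega^2.$$
On the other hand, Lemma 1 with $s'=3s$ gives $\Gamma_{h^*}\le C(C_1^{-1}+c_1)|\omega|$, so
$$\mathbb P_6W_{h^*}\le\{C(C_1^{-1}+c_1)^2+o(1)\}\omega^2.$$
If $c_1$ and $C_1^{-1}$ are small relative to $\varrho^3$, these bounds force $\Gamma_{\hat h}<\varrho|\omega|$.

Put $(\hat a^\top,\hat\omega)^\top=(\hat\vartheta_{\hat h,3/4}-\hat\vartheta_{\hat h,1/4})/(q_{3/4}-q_{1/4})$. The denominator is at least $c$, because the density is bounded. Thus $\sigma=Z^\top\hat a+\hat\omega\hat h+\hat\rho$, with $\|\hat\rho\|_P\le C(c_1+\varrho)|\omega|$. Also
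$$c|\omega|\le\kappa\le C|\hat\omega|+\|\hat\rho\|_P.$$
For small $\varrho$, we obtain $\|\hat\rho\|_P\le c_0|\hat\omega|$. Finally, $\|\theta^*\|_0+\|\hat a\|_0\le k/9+2k/3<k$. So Theorem 2 gives length $O_P(R_n)$.

The two cases prove the general bound and both claims about $\kappa$. If $p\ge4/3$, then $L\sqrt s\,\bar t_n\le\delta^{-1}n^{-1/4}\to0$. ∎

### A.6. Proof of Corollary 1

Write $\psi=tw$, with $t\ge0$ and $\|w\|_2=1$. The scale $\sigma$ is a constant of order one times
$$\Lambda(X^\top\psi)=\Lambda(0)+\Lambda'(0)X^\top\psi+t^2h_{t,w}(X),$$
where
$$h_{t,w}(x)=(w^\top x)^2\int_0^1(1-y)\Lambda''(ytw^\top x)\,dy.$$

We have $|h_{t,w}(x)|\le C(w^\top x)^2$. For Gaussian $X$, the distance from $h_{t,w}$ to the span of $Z$ equals its distance to the span of $1$ and $w^\top X$. This distance is a positive continuous function of $(t,w^\top\Sigma w)$ on a compact set. Hence (C1) holds for all $h_{t,w}$ with $t\le1$, and for $X_j^2$, with a common constant. The map $(t,w)\mapsto h_{t,w}$ is Lipschitz in $\|\cdot\|_P$, because $\Lambda''$ and $\Lambda'''$ are bounded.

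On $\mathcal G_0$, the choice $h=X_j^2$ therefore satisfies (C5), with $\|\rho\|_P\le Ct|\omega|$. On $\mathcal G$, take a $1/n$-net of the pairs $(t,w)$ with $t\le1$ and $\|w\|_0\le s_0$. It gives a library of polynomial size that satisfies (D2). In both cases $\kappa\asymp t^2$ and $|a_j|\le Ct$. By (A.11),
$$R_n\le Cn^{-1/2}+C\min\{t\,t_n,\ n^{-1/2}/t\}\le C(t_nn^{-1/2})^{1/2}=CR_n^\circ.$$
Theorems 2 and 4 now give (i) and (ii).

For (iii), take $\Sigma=I$, $\theta^*=0$ and $\psi_j=c(n^{-1/2}/t_n)^{1/2}$, with the other entries of $\psi$ equal to zero. Let $\zeta$ be a fixed centered finite mixture of normal laws with $P(\zeta\le0)\in U$. Then $|a_j|\asymp\psi_j$ and $q^*\asymp t_n$, so $R_n\asymp R_n^\circ$.

The alternatives in Section A.4 have the same $\psi$ and at most two nonzero coefficients. The law of their $\zeta$ differs from the original one only by a small shift and a normal component of weight $O(1/n)$. The original density is smooth and positive everywhere, so these alternatives satisfy (C2) and (D1) when $B$ and $M$ are large. They thus belong to $\mathcal G_0$, and the argument of Section A.4 proves (iii). ∎
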